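\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf Voluntary Bi-coordinate Trades}

\vspace{5pt}

{\Large \bf in Markets without a Potential:}

\vspace{5pt}

{\Large \bf Convergence and Exact Complexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We consider market equilibrium problems with balance and box constraints whose
price mapping need not be a gradient. Only voluntary bilateral trades are allowed:
two coordinates change at a time, and the buyer's price must exceed the seller's
price throughout the trade. We prove that such trades lead from any allocation to an
approximate equilibrium whenever the dual variational inequality is solvable, in
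particular, in every continuous monotone or pseudo-monotone market. We also find the
worst-case number of trades under dual solvability up to an absolute constant factor.
It is $n+\min\{n\kappa,n^{1/2}\kappa^{3/2}\}$ for one commodity and
$n+n^{1/2}\kappa^{3/2}+\kappa^{2}$ for several commodities, where $n$ is the number
of variables and $1/\kappa$ is the relative accuracy in prices. A method that observes
only the prices at the allocations it visits needs polynomially many trades. Purely
random trading reaches an approximate equilibrium almost surely. The convergence
results extend to non-stationary data and multi-valued limit prices.

{\bf Key words:} Variational inequalities, market equilibrium, non-integrable
mappings, bi-coordinate variations, bilateral trades, threshold control,
complexity bounds.
\end{abstract}

{\bf MSC codes:} 90C33, 90C60, 91B26, 91B32, 91B55

\section{Introduction}\label{s1}

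Given a set $D\subseteq\mathbb{R}^{n}$ and a mapping $G:D\to\mathbb{R}^{n}$, the
variational inequality (VI) asks for a point $x^{*}\in D$ such that
\begin{equation}\label{eq:1.1}
\langle G(x^{*}),x-x^{*}\rangle\geq0\quad\forall x\in D.
\end{equation}
In market and resource allocation models one has
\begin{equation}\label{eq:1.2}
D=\Big\{x\in X\ \Big|\ \sum_{i\in I_{c}}x_{i}=\beta_{c},\ c=1,\ldots,m\Big\},\quad
X=\prod_{i=1}^{n}[\alpha'_{i},\alpha''_{i}],
\end{equation}
where the blocks $I_{1},\ldots,I_{m}$ form a partition of $\{1,\ldots,n\}$ and
correspond to commodities, $x_{i}$ is the net offer of the $i$-th agent, and $G_{i}(x)$
is the price of this agent. Non-zero weights in the balance equations can be removed
by scaling the variables.

For $m=1$ and $G=\nabla f$, Konnov \cite{Kon16a,Kon16} proposed selective bi-coordinate
methods, in which any two agents whose prices differ by at least a threshold may trade.
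Apart from their cheap iterations, these methods explain how a market can attain an
equilibrium by bilateral transactions; see also \cite{Kon15,Kon20}. Their convergence
rests on the decrease of the potential $f$. The same is true of the complexity bounds
for greedy bi-coordinate methods \cite{Bec14,RMS23}, whereas the exchange processes of
\cite{Fel73,DJR23} rely on the growth of individual utilities. However, once the price of
an agent depends on the volumes of the others, a potential exists only if all these
cross effects are symmetric. Without symmetry, profitable trades can go round in a cycle.

Many methods for VI (\ref{eq:1.1}) need no potential. They include the extragradient
method \cite{Kor76} and coordinate methods with extrapolation \cite{SD23}. The combined
relaxation methods \cite{Kon01} and the recent ellipsoid method of \cite{AFSZ25} even
replace monotonicity with solvability of the dual (Minty) VI. But their steps are
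not required to be profitable at the current prices, so they do not describe
trading. Pairwise comparison dynamics \cite{Smi84,HS09} do have this property. They are
differential equations, and their convergence proofs use monotonicity of $G$. As far as we
know, it has remained unknown whether profitable bilateral trades suffice under dual
solvability alone, and how many of them are needed in the absence of a potential.

In this paper we answer both questions. Let $\delta$ be the admissible price
difference, $L$ a Lipschitz constant of the price differences, $R$ the diameter of $D$
measured in traded volume, and $\kappa=LR/\delta$. We show that a $\delta$-equilibrium is
always attainable and that the least number of trades has the worst-case order
\begin{equation}\label{eq:1.3}
n+\min\{n\kappa,\ n^{1/2}\kappa^{3/2}\}\qquad\mbox{or}\qquad
n+n^{1/2}\kappa^{3/2}+\kappa^{2}
\end{equation}
for one or several commodities, respectively. The lower bounds hold for all sequences
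of voluntary trades, even those chosen with complete knowledge of $G$. The upper bounds
are attained by a threshold procedure aimed at a dual solution. If no such solution is
known, we replace it with trial targets learned from the observed prices, which costs a
factor of $n$ up to a logarithm.

The main idea is that a few trades with a large price difference, even if they lead away
from the target, force the existence of profitable trades towards it, and the latter have
a larger total volume. We also use several known ideas. Separating a point from
the dual solutions by an auxiliary step comes from \cite{Kon01}, and such separation was
combined with cutting planes in \cite{AFSZ25}. The passage from existence of paths to
convergence of a random process follows Roth and Vande Vate \cite{RV90}.

\section{Basic preliminaries and assumptions}\label{s2}

Our basic assumptions on problem (\ref{eq:1.1})--(\ref{eq:1.2}) are as follows.

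{\bf (A1)} {\em The set $D$ is nonempty, $X$ is bounded, and $G$ is continuous on $D$.}

{\bf (A2)} {\em There is a dual solution, i.e., a point $x^{*}\in D$ such that}
\begin{equation}\label{eq:2.1}
\langle G(x),x-x^{*}\rangle\geq0\quad\forall x\in D.
\end{equation}

Under {\bf (A1)}, VI (\ref{eq:1.1}) has a solution. If $G$ is monotone or
pseudo-monotone, each solution satisfies (\ref{eq:2.1}), but {\bf (A2)} is
weaker than these properties; see \cite{Kon01}.

A {\em pair} $(i,j)$ always consists of two different indices from the same block. We
define its direction, {\em gap}, and {\em capacity} by
$$
d^{ij}=e^{j}-e^{i},\quad g_{ij}(x)=G_{i}(x)-G_{j}(x),\quad
\gamma_{ij}(x)=\min\{x_{i}-\alpha'_{i},\ \alpha''_{j}-x_{j}\},
$$
where $e^{i}$ is the $i$-th coordinate vector. A {\em trade} of volume
$\lambda\in(0,\gamma_{ij}(x)]$ is the move from $x$ to $x+\lambda d^{ij}$. We call $i$
the {\em buyer} and $j$ the {\em seller}. The trade is {\em voluntary} if $g_{ij}>0$ on
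the whole segment $[x,x+\lambda d^{ij}]$, so that both agents can gain from each
unit traded. Let $v(x)$ be the largest positive gap among the pairs of positive capacity,
with $v(x)=0$ if there is none. We say that $x\in D$ is a {\em $\delta$-equilibrium} if
$v(x)\leq\delta$. This corresponds to the restart test of \cite{Kon16} with no tolerance
for the capacities.

Distances will be measured in volume, i.e., we set $|w|=\frac12\|w\|_{1}$ for vectors
$w$. We fix a number $R>0$ with $|x-y|\leq R$ for all $x,y\in D$. The complexity bounds need
one more assumption.

{\bf (A3)} {\em There is $L>0$ such that $|g_{ij}(x)-g_{ij}(y)|\leq L|x-y|$ for all pairs
$(i,j)$ and all $x,y\in D$.}

In this case we set $\kappa=LR/\delta$. Since $L$ and $R$ are only upper bounds, we
suppose that $\kappa\geq1$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute,
and $(a)_{+}=\max\{a,0\}$.

We first recall a simple case of the conformal decomposition; see \cite{Roc69}.

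\begin{lemma}\label{lm:1}
For any $x,z\in D$ we can write $z-x=\sum\lambda_{ij}d^{ij}$, where $\lambda_{ij}>0$ and
the sum contains at most $n$ pairs, all with $x_{i}>z_{i}$ and $x_{j}<z_{j}$. Moreover,
\begin{equation}\label{eq:2.2}
\sum\lambda_{ij}=|x-z|,\qquad
\langle G(y),x-z\rangle=\sum\lambda_{ij}g_{ij}(y)\quad\forall y\in D.
\end{equation}
\end{lemma}
{\bf Proof.} If $x\neq z$, some block contains indices with $x_{i}>z_{i}$ and
$x_{j}<z_{j}$. A trade of volume $\min\{x_{i}-z_{i},z_{j}-x_{j}\}$ reduces $|x-z|$ by
this volume and makes one more coordinate of $x-z$ zero. Repeating it gives the
decomposition. The last formula follows from $\langle G(y),d^{ij}\rangle=-g_{ij}(y)$. \QED

All the pairs in Lemma \ref{lm:1} have positive capacity at $x$. Hence
\begin{equation}\label{eq:2.3}
\Delta(x)=\max_{z\in D}\langle G(x),x-z\rangle\leq Rv(x),
\end{equation}
and $x$ solves VI (\ref{eq:1.1}) if and only if $v(x)=0$.

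Given $\delta>0$, we use uniform continuity to choose $s\in(0,R]$ such that
\begin{equation}\label{eq:2.4}
x,y\in D,\ |x-y|\leq3s\ \Longrightarrow\ |g_{ij}(x)-g_{ij}(y)|\leq\delta/16
\end{equation}
for all pairs. Under {\bf (A3)} we always take $s=\delta/(48L)=R/(48\kappa)$.

The {\em plan} at a point $x\in D$ is the following list of trades, computed with the
prices frozen at $G(x)$. Start from $y=x$. Among the pairs with $\gamma_{ij}(y)>0$ and
$g_{ij}(x)>\delta/2$ choose one with the largest $g_{ij}(x)$. Give it the largest feasible
volume that keeps the total volume of the list at most $s$, and update $y$. Stop if there is
no such pair or the total volume equals $s$. We call the plan {\em full} if its total
volume is $s$, and {\em short} otherwise.

\begin{lemma}\label{lm:2}
Suppose {\bf (A1)} holds. Then the plan at $x$ contains at most $n$ trades, and
$g_{ij}(x)>\delta/2$ for each of its buyers $i$ and each of its sellers $j$ from the same
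block. Any subset of these trades is feasible and voluntary. Carrying out a short plan
gives a $\delta$-equilibrium.
\end{lemma}
{\bf Proof.} Within a block, the chosen buyer has the highest frozen price among the agents
whose variables can decrease, and the chosen seller has the lowest one among those whose
variables can increase. The trade can add only the seller to the first group and only the buyer to
the second. Hence the prices of successive buyers do not increase, and those of successive
sellers do not decrease. Comparison with the last trade in the block gives
$g_{ij}(x)>\delta/2$ for all buyers and sellers. In particular, no agent plays both
roles, so any subset of the trades is feasible. These trades are voluntary by
(\ref{eq:2.4}). Each trade, except possibly the last, takes some agent to a bound, and this
agent does not appear again. Thus there are at most $n$ trades. At the end point $y$ of a
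short plan all the pairs of positive capacity have $g_{ij}(x)\leq\delta/2$, hence
$v(y)\leq\delta$ by (\ref{eq:2.4}). \QED

\section{Some examples}\label{s3}

\subsection{Markets, networks, and games}

In the two-sided market of \cite[Section 3.3]{Kon16}, each price depends on the volume of one
participant. Let the prices depend on all the volumes, possibly of several commodities, and
write bids as negative offers. The equilibrium conditions then take the form
(\ref{eq:1.1})--(\ref{eq:1.2}). For affine prices $G(x)=Ax+b$, a symmetric matrix $A$
gives a potential, whereas {\bf (A2)} holds for every $A$ with $A+A^{\top}$ positive semi-definite.

In network equilibrium problems a block is the set of routes of one origin-destination
pair, $x_{i}$ is a route flow, and $G_{i}$ is its cost. A voluntary trade moves users from
one route to another as long as the latter is cheaper. Asymmetric interaction of links
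destroys the potential; see \cite{Smi84}. Similarly, in a finite game a block is the mixed
strategy of a player, and a voluntary trade shifts probability from one pure strategy to a
better one. Every two-person zero-sum game satisfies {\bf (A1)}--{\bf (A3)}.

\subsection{Two obstacles}\label{s3.2}

Let $D$ be the unit simplex in $\mathbb{R}^{3}$ with center $y^{\circ}$. Define the
skew-symmetric matrix $S$ by $(Sy)_{i}=y_{i+1}-y_{i-1}$, with indices taken modulo 3. At each
relative boundary point there is an index $i$ with $y_{i}>0$ and $y_{i+2}=0$, and then the
pair $(i,i+1)$ has positive capacity.

First take the monotone mapping $G(y)=Sy$. Then $g_{i,i+1}(y)=1-3y_{i+2}$, so $v\geq1$ on the
boundary, and no trade changes the gap of its own pair. Therefore, if we start from $y^{0}$ and always
choose a pair of positive capacity with the largest gap, we have $v\geq\min\{v(y^{0}),1\}$ forever, whatever
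the stepsizes. Thus neither the greedy rule nor the free choice of pairs from
\cite{Kon16} extends to monotone markets.

Next, take the Lipschitz continuous mapping
\begin{equation}\label{eq:3.1}
H(y)=-y+\zeta(y)Sy,\qquad\zeta(y)=2\big(1-6\min_{i}y_{i}\big)_{+}.
\end{equation}
Where $\min_{i}y_{i}\geq1/6$, a voluntary trade of a pair $(i,j)$ requires $y_{i}<y_{j}$ and
does not increase the least coordinate. So voluntary trades never leave the set
$K=\{y\in D\mid\min_{i}y_{i}\leq1/6\}$. On the boundary of $D$ the above pair has the gap
$y_{i+1}-y_{i}+2\geq1$. At the other points of $K$ all the capacities are positive. With
$w=y-y^{\circ}$, the vector $H(y)+y^{\circ}=-w+\zeta(y)Sw$ has zero sum and Euclidean
norm at least $\|w\|_{2}\geq1/6$. Hence
\begin{equation}\label{eq:3.2}
v(y)\geq1/(6\sqrt3)>1/11\quad\forall y\in K.
\end{equation}
This shows that assumption {\bf (A2)} cannot simply be dropped.

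\section{Method and its convergence}\label{s4}

The method has two levels. The inner procedure works with a fixed {\em target} $z\in D$.
It either reaches a $\delta$-equilibrium or discovers that $z$ is not a dual solution. Set
$$
J^{+}(x)=\{i\mid x_{i}>z_{i}\},\qquad J^{-}(x)=\{j\mid x_{j}<z_{j}\}.
$$

\medskip\noindent
{\bf Procedure (TP).}\\
{\em Initialization:} Given $x,z\in D$ and $k\in\{1,\ldots,n\}$, set
$$
r=|x-z|+s,\qquad\tau=ks\delta/(16n),\qquad\theta=\tau/r.
$$
Choose $h>0$ such that no gap changes by more than $\theta/2$ over a distance of at most $h$.
Under {\bf (A3)} take $h=\theta/(2L)$.\\
{\em Step 1:} While there is a pair with $i\in J^{+}(x)$, $j\in J^{-}(x)$, and
$g_{ij}(x)\geq\theta$, choose any such pair and make the trade of volume
$\min\{h,x_{i}-z_{i},z_{j}-x_{j}\}$.\\
{\em Step 2:} If
\begin{equation}\label{eq:4.1}
\langle G(x),x-z\rangle\leq-\tau,
\end{equation}
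stop. {\em (The target is rejected.)}\\
{\em Step 3:} Compute the plan at $x$. If it is short, carry it out and stop. Otherwise
make its $k$ largest trades (all of them, if there are fewer) and go to Step 1.
\medskip

All the trades are voluntary by the choice of $h$ and Lemma \ref{lm:2}. Each trade in Step 1
reduces $|x-z|$ by its volume and enlarges neither $J^{+}(x)$ nor $J^{-}(x)$. It either has
volume $h$ or removes an index from these sets, so Step 1 is finite. Step 3 increases
$|x-z|$ by at most $s$. Note also that $\theta\leq\delta/16$.

The key property is that Step 3 opens a way towards the target.

\begin{lemma}\label{lm:3}
Suppose {\bf (A1)} holds. Let Step 3 be made with a full plan at a point $\bar x$ with
$|\bar x-z|\leq r-s$, and let the next Step 1 end at $x'$. If the total volume traded in this
Step 1 is at most $2s$, then the target is rejected at $x'$.
\end{lemma}
{\bf Proof.} The whole path from $\bar x$ to $x'$ lies within distance $3s$ of $\bar x$,
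so (\ref{eq:2.4}) applies. Take a block $I_{c}$ in which Step 3 traded a volume
$\sigma_{c}>0$, and denote by $A_{c}$ and $B_{c}$ the sets of buyers and sellers of these
trades. Until the last paragraph of the proof, all indices belong to $I_{c}$. By Lemma \ref{lm:2} there is $\mu$ such that
$$
G_{a}(\bar x)>\mu+\delta/4\quad\forall a\in A_{c},\qquad
G_{b}(\bar x)<\mu-\delta/4\quad\forall b\in B_{c}.
$$
Since the previous Step 1 ended at $\bar x$, we have $g_{ij}(\bar x)<\theta$ for
$i\in J^{+}(\bar x)$ and $j\in J^{-}(\bar x)$. Hence at least one of the following cases occurs.

{\em Case 1: $G_{j}(\bar x)\geq\mu-\theta$ for all $j\in J^{-}(\bar x)$.} Then $B_{c}$ does not meet
$J^{-}(\bar x)$, so after Step 3 we have $B_{c}\subseteq J^{+}(x)$ and
$\sum_{b\in B_{c}}(x_{b}-z_{b})\geq\sigma_{c}$. At each point $x$ of the path,
$J^{-}(x)\subseteq J^{-}(\bar x)\cup A_{c}$. Therefore
\begin{equation}\label{eq:4.2}
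g_{bj}(x)\leq-\delta/4+\theta+\delta/16\leq-\delta/8\quad
\forall b\in B_{c},\ j\in J^{-}(x).
\end{equation}
Thus the agents from $B_{c}$ take no part in Step 1. In the decomposition of $z-x'$ from Lemma
\ref{lm:1}, the pairs with first index in $B_{c}$ have total weight at least $\sigma_{c}$,
and their gaps at $x'$ satisfy (\ref{eq:4.2}).

{\em Case 2: $G_{i}(\bar x)\leq\mu+\theta$ for all $i\in J^{+}(\bar x)$.} Symmetrically,
$A_{c}\subseteq J^{-}(x)$ after Step 3, and $g_{ia}(x)\leq-\delta/8$ along the path for all
$i\in J^{+}(x)$ and $a\in A_{c}$. So the pairs with second index in $A_{c}$ have total weight at
least $\sigma_{c}$ and gaps at most $-\delta/8$ at $x'$.

All the other pairs of the decomposition have gaps less than $\theta$, because Step 1 ended
at $x'$. The plan has at most $n$ trades, hence $\sum_{c}\sigma_{c}\geq ks/n$. Since
$|x'-z|\leq r$, formula (\ref{eq:2.2}) yields
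$$
\langle G(x'),x'-z\rangle\leq\theta r-ks\delta/(8n)=\tau-2\tau=-\tau,
$$
which is (\ref{eq:4.1}). \QED

\begin{proposition}\label{pro:1}
Suppose {\bf (A1)} holds. Then (TP) makes finitely many trades and either reaches a
$\delta$-equilibrium or rejects the target. Under {\bf (A3)} the number of trades is at most
\begin{equation}\label{eq:4.3}
2n+3kq+\frac{4n}{3k}\,q^{2},\quad\mbox{where}\quad q=r/s\leq49\kappa.
\end{equation}
\end{proposition}
{\bf Proof.} At the first visit to Step 2 we have $|x-z|\leq r-s$. By Lemma \ref{lm:3} and
induction, at each later visit either the target is rejected or $|x-z|$ has decreased by more
than $s$ since the previous visit. Hence there are at most $q$ full plans, and they give at most $kq$
trades. The total volume traded in Step 1 is at most $(r-s)+qs\leq2r$, so at most $2r/h$ of its
trades have volume $h$. Each of its other trades makes a coordinate of $x-z$ zero. A zero
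coordinate can become non-zero only in Step 3, so there are at most $n+2kq$ such trades. A final short
plan adds at most $n$ trades and gives a $\delta$-equilibrium. It remains to note that
under {\bf (A3)} we have $2r/h=4Lr^{2}/\tau=4nq^{2}/(3k)$. \QED

If there is only one commodity, the quadratic term can be removed. The agents that are
farthest from the target can then serve as counterparties for all the others.

\begin{proposition}\label{pro:2}
Suppose $m=1$ and {\bf (A1)}, {\bf (A3)} hold. Then a modification of (TP) with $k=n$ reaches
a $\delta$-equilibrium or a point satisfying (\ref{eq:4.1}) in $O(n\kappa)$ voluntary trades.
\end{proposition}
{\bf Proof.} Keep $\tau=s\delta/16$, but take $\theta=\delta/(128n)$ and $h=\theta/(2L)$. On entering
Step 3, set $w=x-z$ and $\rho=|w|$. If $\rho\leq8ns$, start the original procedure (TP) with
$k=n$ from the current point. Then $q\leq\min\{9n,49\kappa\}$, so it makes $O(n\kappa)$ trades by
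(\ref{eq:4.3}). If $\rho>8ns$ and the plan is short, carry it out and stop as before.

Let now $\rho>8ns$ and the plan be full. Then $\tau<\theta\rho$. Let $\mu$ be the lowest price
in $J^{-}(x)$, so that $G_{i}(x)<\mu+\theta$ on $J^{+}(x)$. Since (\ref{eq:4.1}) fails,
$$
\sum_{i\in J^{+}(x)}(\mu+\theta-G_{i}(x))w_{i}+\sum_{j\in J^{-}(x)}(G_{j}(x)-\mu)|w_{j}|
=\theta\rho-\langle G(x),w\rangle<\frac{\delta\rho}{64n}.
$$
All the terms on the left are non-negative, hence
\begin{equation}\label{eq:4.4}
|w_{i}|\geq\rho/(8n)\ \Longrightarrow\ |G_{i}(x)-\mu|\leq\delta/8.
\end{equation}
Choose indices $i^{+}$ and $i^{-}$ with $w_{i^{+}}\geq\rho/n$ and $w_{i^{-}}\leq-\rho/n$. By Lemma
\ref{lm:2}, either all the buyers of the plan have prices above $\mu+\delta/4$, or all its
sellers have prices below $\mu-\delta/4$. In the first case we let the buyers buy their planned
volumes from $i^{-}$. In the second case we let the sellers sell theirs to $i^{+}$. Then we go to Step 1.
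These trades are feasible since $\rho/n>s$, and voluntary by (\ref{eq:4.4}) and (\ref{eq:2.4}).

Consider the first case, the second being symmetric. No buyer belongs to $J^{+}(x)$, so the
distance $\rho$ does not change. By (\ref{eq:4.4}), each buyer $i$ ends with
$|w_{i}|\leq\rho/(8n)+s\leq\rho/(4n)$, whereas $|w_{i^{-}}|$ decreases by $s$ and remains above
$7\rho/(8n)$. Thus $\rho$ never increases. While $\rho\in(\rho_{0}/2,\rho_{0}]$, each such Step 3
reduces the quantity
$$
\sum_{i=1}^{n}\big(|w_{i}|-\rho_{0}/(4n)\big)_{+}\leq2\rho_{0}
$$
by $s$, and Step 1 does not increase it. Summing over $\rho_{0}=R,R/2,R/4,\ldots$, we obtain at most
$4R/s=192\kappa$ such steps, each with at most $n$ trades. Step 1 makes at most $R/h=256n\kappa$
trades of volume $h$ in total, and at most $n$ other trades each time it is entered. \QED

\begin{theorem}\label{thm:1}
Let {\bf (A1)}--{\bf (A2)} hold, and let $\delta>0$. Then:

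(i) from any point of $D$ a $\delta$-equilibrium can be reached by finitely many voluntary trades;

(ii) under {\bf (A3)}, $O(n+n^{1/2}\kappa^{3/2}+\kappa^{2})$ trades suffice;

(iii) under {\bf (A3)} with $m=1$, $O(n+\min\{n\kappa,n^{1/2}\kappa^{3/2}\})$ trades suffice.
\end{theorem}
{\bf Proof.} Take a dual solution as the target. By (\ref{eq:2.1}) it is never rejected, so Proposition
\ref{pro:1} gives (i). The choice $k=\min\{n,\lceil\sqrt{n\kappa}\,\rceil\}$ in (\ref{eq:4.3}) gives
(ii). Assertion (iii) follows from (ii) if $n\geq\kappa$, and from Proposition \ref{pro:2} if
$n<\kappa$. \QED

We now remove the need to know a dual solution. Let $B\geq\delta$ be an upper bound for all the gaps on
$D$, and suppose for simplicity that $n\geq3$.

\medskip\noindent
{\bf Method (VBT)} (voluntary bilateral trades).\\
{\em Initialization:} Choose $x=x^{0}\in D$ and $k\in\{1,\ldots,n\}$. Set $t=0$.\\
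{\em Step 1:} Choose a target $z^{t}$ by one of the following rules, the same for all $t$:

(a) $z^{t}$ is the center of gravity of $\{y\in D\mid\langle g^{u},y-z^{u}\rangle\leq0\ \forall u<t\}$;

(b) $z^{t}$ minimizes $\|y-x^{0}\|_{p}$ on $\{y\in D\mid\langle g^{u},y-z^{u}\rangle\leq-\tau\ \forall u<t\}$,
where $p=1+1/\ln n$;

(c) $z^{0}=x^{0}$, and $z^{t}$ is the Euclidean projection of $z^{t-1}-\tau g^{t-1}/(nB^{2})$ onto $D$.\\
{\em Step 2:} Apply (TP), or its modification from Proposition \ref{pro:2}, from the current point
with the target $z^{t}$. If the target is rejected at a point $x$, set $g^{t}=G(x)$, $t=t+1$ and go to Step 1.
Otherwise stop.
\medskip

The method uses only the prices at allocations that actually occur, and these change only by
voluntary trades. Rule (c) is the cheapest to implement, while rules (a) and (b) give better bounds on the number of trades.

\begin{theorem}\label{thm:2}
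Let {\bf (A1)}--{\bf (A2)} hold, and set $Q=BR/\tau$. Then (VBT) reaches a $\delta$-equilibrium
after finitely many trades. The number of rejected targets is at most $3n\ln Q$ for rule (a),
$8Q^{2}\ln n$ for rule (b), and $4nQ^{2}$ for rule (c).
\end{theorem}
{\bf Proof.} Let $x^{*}$ be a dual solution. By (\ref{eq:2.1}), (\ref{eq:4.1}), and Lemma \ref{lm:1},
each rejection gives
\begin{equation}\label{eq:4.5}
\langle g^{t},z^{t}-x^{*}\rangle\geq\tau,\qquad
\langle g^{t},y-y'\rangle\leq B|y-y'|\quad\forall y,y'\in D.
\end{equation}

(a) By (\ref{eq:4.5}), each cut is proper in the affine hull of $D$ and keeps the set
$x^{*}+Q^{-1}(D-x^{*})$. By Gr\"unbaum's theorem \cite{Gru60}, a half-space whose boundary passes through
the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. After
$t$ rejections we thus have $(1-1/e)^{t}\geq Q^{-n}$, i.e., $t\leq3n\ln Q$.

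(b) The sets in this rule are nested and contain $x^{*}$, so $\|z^{t}-x^{0}\|_{p}\leq2R$. For
$1<p\leq2$ the function $\frac12\|\cdot\|_{p}^{2}$ is strongly convex with constant $p-1$ with respect to
$\|\cdot\|_{p}$; see \cite{BCL94}. Therefore
$$
\|z^{t+1}-x^{0}\|_{p}^{2}\geq\|z^{t}-x^{0}\|_{p}^{2}+(p-1)\|z^{t+1}-z^{t}\|_{p}^{2}.
$$
Also $|z^{t+1}-z^{t}|\geq\tau/B$ by (\ref{eq:4.5}), and $\|\cdot\|_{1}\leq e\|\cdot\|_{p}$.
Summation gives $t\leq e^{2}Q^{2}\ln n$.

(c) Adding a constant to the prices of a block affects neither the projection nor (\ref{eq:4.5}), so
we may suppose $\|g^{t}\|_{2}^{2}\leq nB^{2}$. Then each rejection reduces
$\|z^{t}-x^{*}\|_{2}^{2}\leq4R^{2}$ by at least $\tau^{2}/(nB^{2})$.

In all the cases Propositions \ref{pro:1} and \ref{pro:2} complete the proof. \QED

Under {\bf (A3)} we have $Q=768(n/k)\kappa B/\delta$. So with rule (a) the bounds of Theorem \ref{thm:1}
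are multiplied by $O(n\ln(n\kappa B/\delta))$, which is only a logarithm for fixed $n$. With rule (b) and
$k=n$, the number of trades grows at most as $n\ln n$ for fixed $\kappa$ and $B/\delta$.

\section{Exact complexity}\label{s5}

Denote by $N(n,\kappa)$ the least number such that a $\delta$-equilibrium can be reached in
at most $N(n,\kappa)$ voluntary trades from any starting point, in any problem with at most $n$ variables
that satisfies {\bf (A1)}--{\bf (A3)} with $LR/\delta\leq\kappa$. Let $N_{1}(n,\kappa)$ be the same
quantity for problems with $m=1$. We will show that Theorem \ref{thm:1} gives their exact orders.

Both our constructions contain three agents of one block with the prices
\begin{equation}\label{eq:5.1}
G_{1}=\varphi+u,\quad G_{2}=\varphi-u,\quad G_{3}=0,\qquad
u=x_{1}-x_{2},\quad t=x_{1}+x_{2},
\end{equation}
where $\varphi=\varphi(x)>0$. A trade between two of them will be called {\em main}. We need two properties
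of voluntary main trades.

{\bf (P1)} {\em Where $|u|>\varphi$, the value $|u|$ decreases and $t-|u|$ does not decrease.}
Indeed, if $u>\varphi$, then $G_{1}>G_{3}>G_{2}$, and only the pairs $(1,3)$, $(1,2)$, $(3,2)$ can trade.
They change $(t,u)$ at the rates $(-1,-1)$, $(0,-2)$, $(1,-1)$. The case $u<-\varphi$ is symmetric.

{\bf (P2)} {\em For any $\eta>0$, on the part of a trade where $|u|\leq\eta$ the value $t$ changes by at most
$2\eta$.} Indeed, $u$ changes monotonically and at least as fast as $t$.

\begin{proposition}\label{pro:3}
Let $n\geq4$, $\nu=n-3$, and let $T$ be a positive multiple of $10$. There is a problem with $m=1$
satisfying {\bf (A1)}--{\bf (A3)} with $L=O(1)$ and $R=O(T)$, and a starting point from which at least
$$
(T/60)\min\{\nu/2,\sqrt{\nu T}\}
$$
voluntary trades are needed to reach a $\frac13$-equilibrium.
\end{proposition}
{\bf Proof.} Take the balance equation $\sum_{i}x_{i}=0$ and the bounds
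$$
x_{1},x_{2}\in[0,2T],\quad x_{3}\in[-5T,5T],\quad x_{i}\in[-1/\nu,1/\nu]\ \mbox{for}\ i\geq4.
$$
The bounds on $x_{3}$ are never active. Set $Y=\sum_{i\geq4}x_{i}\in[-1,1]$. Let $\psi(t)$ vanish outside
$[T,2T]$. Divide this segment into {\em periods} of length 10. On each period let $\psi$ be piecewise linear
with the values $0,1,1,-1,-1,0$ at the distances $0,1,4,6,9,10$ from its left end. Put
$$
\mu=\min\{1/2,\sqrt{T/\nu}\},\quad\eta=\mu/T,\quad
\varphi=\eta+1-|\psi(t)|+(-\psi(t)Y-\mu)_{+},
$$
so that $\eta\leq\varphi\leq2$. Define $G$ by (\ref{eq:5.1}) and $G_{i}=\psi(t)$ for $i\geq4$. Clearly,
$L=O(1)$ and $R=O(T)$. Next,
$$
\langle G(x),x\rangle=\varphi t+u^{2}+\psi(t)Y\geq0.
$$
This is obvious if $\psi(t)=0$. Otherwise $t\geq T$, and $\varphi t\geq\mu+(-\psi(t)Y-\mu)_{+}\geq-\psi(t)Y$.
So $x^{*}=0$ is a dual solution.

We claim that $v(x)\geq1/2$ whenever $t>0$. The pair formed by the larger of the first two variables and agent 3 gives
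$v(x)\geq\varphi$, which suffices if $|\psi(t)|\leq1/2$. Let $|\psi(t)|>1/2$. If some agent $i\geq4$ has
positive capacity for a trade with agent 3 in the profitable direction, then $v(x)\geq|\psi(t)|$. Otherwise
$Y=-{\rm sign}\,\psi(t)$ and $\varphi\geq1-\mu\geq1/2$.

Start from $x=(T,T,-2T,0,\ldots,0)$, and consider a path of $M$ voluntary trades to a $\frac13$-equilibrium.
Along it, $t$ moves from $2T$ to $0$. A trade that is not main has volume at most $2/\nu$, and it changes each
of $t$, $u$, and $Y$ by at most $2/\nu$. Hence the total variation of $Y$ is at most $2M/\nu$. By {\bf (P1)}, main trades
do not increase $E=(|u|-2)_{+}$. Since $E=0$ at the start, the total decrease of $E$ is also at most $2M/\nu$.

Each period contains two segments $[a,a+3]$ on which $\psi=1$ and $\psi=-1$, respectively. To such a segment
we assign the arc of the path that ends at the first moment when $t=a$ and begins at the last earlier
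moment when $t=a+3$. These arcs are disjoint and occur in decreasing order of $a$. We call an arc {\em slow} if
$-\psi(t)Y\leq\mu$ on the whole arc.

If neither arc of a period is slow, then $Y<-\mu$ at a point of one arc and $Y>\mu$ at a point of the other.
So there are at most $M/(\mu\nu)$ such periods.

On a slow arc we have $\varphi=\eta$. Set $W=t-(|u|-\eta)_{+}$. By {\bf (P1)} and {\bf (P2)}, a main trade decreases $W$
by at most $2\eta$ on all the slow arcs together. Any other trade decreases it by at most $4/\nu$. On the other
hand, $E\leq(|u|-\eta)_{+}\leq E+2$. Hence $W$ falls over a slow arc by at least $1-(E'-E'')$, where $E'$ and $E''$
are the values of $E$ at its beginning and end. Summing up, we see that there are at most $M(2\eta+6/\nu)$ slow arcs.

There are $T/10$ periods. Using $\mu\leq1/2$ and $\mu^{2}\leq T/\nu$, we obtain
$$
\frac{T}{10}\leq M\left(\frac{1}{\mu\nu}+\frac{2\mu}{T}+\frac{6}{\nu}\right)\leq\frac{6M}{\mu\nu},
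$$
which is the required bound. \QED

\begin{proposition}\label{pro:4}
For each $T\geq2$ there is a problem with $n=6$ and $m=2$ satisfying {\bf (A1)}--{\bf (A3)} with $L=O(1)$ and
$R=O(T)$, and a starting point from which at least $T(T-1)/2$ voluntary trades are needed to reach a
$\frac1{11}$-equilibrium.
\end{proposition}
{\bf Proof.} The first block has the variables $x_{1},x_{2}\in[0,2T]$ and $x_{3}\in[-4T,0]$ with zero sum, and the prices
(\ref{eq:5.1}) with $\varphi=1/T$. The second block is the simplex of Section \ref{s3.2} with the prices
$\chi(t)H(y)$, where $H$ is given by (\ref{eq:3.1}) and $\chi(t)=\min\{1,(t-T)_{+}\}$. For $x^{*}=(0,y^{\circ})$ the
left-hand side of (\ref{eq:2.1}) equals
$$
t/T+u^{2}-\chi(t)\|y-y^{\circ}\|_{2}^{2}\geq0,
$$
so {\bf (A2)} holds. Start from $x_{1}=x_{2}=T$ and a vertex $y$. Then $y$ stays in $K$, and by (\ref{eq:3.2}) the
value $t$ must fall from $2T$ to below $T+1$. But $|u|\leq1/T$ along the whole path by {\bf (P1)}, so each trade
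changes $t$ by at most $2/T$ by {\bf (P2)}. \QED

\begin{theorem}\label{thm:3}
For all $n\geq6$ and $\kappa\geq1$,
$$
N_{1}(n,\kappa)=\Theta\big(n+\min\{n\kappa,\ n^{1/2}\kappa^{3/2}\}\big),\qquad
N(n,\kappa)=\Theta\big(n+n^{1/2}\kappa^{3/2}+\kappa^{2}\big).
$$
\end{theorem}
{\bf Proof.} The upper bounds are given by Theorem \ref{thm:1}. Next, take $m=1$, $X=[0,n]^{n}$,
$\delta=1/2$, and let both the constant price vector and the starting point equal $(1,\ldots,1,0)$. Here $L$ can be
arbitrarily small, and each of the first $n-1$ agents must trade with the last one. So $N\geq N_{1}\geq n-1$. This
suffices if $\kappa$ is less than an absolute constant. Otherwise we can choose $T$ of order $\kappa$ in Propositions
\ref{pro:3} and \ref{pro:4} so that $LR/\delta\leq\kappa$. The former gives the bound for $N_{1}$, and hence for $N$ if
$n\geq\kappa$. The latter gives the bound for $N$ if $n<\kappa$. \QED

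Thus a single market has three regimes. The number of trades is of order $n\kappa$ for $n\leq\kappa$,
of order $n^{1/2}\kappa^{3/2}$ for $\kappa\leq n\leq\kappa^{3}$, and of order $n$ for $n\geq\kappa^{3}$. For fixed $n$, the
presence of a second commodity changes the order from $1/\delta$ to $1/\delta^{2}$.

\section{Modifications and applications}\label{s6}

Method (VBT) needs a common target. We now show that an approximate equilibrium is attained even if the trades are not
coordinated at all. In the {\em random trading process}, at each step a pair $(i,j)$ and a number $\xi\in(0,2R)$ are
chosen uniformly and independently. The trade of volume $\min\{\xi,\gamma_{ij}(x)\}$ is made if this volume is positive
and the trade is voluntary.

\begin{theorem}\label{thm:4}
Let {\bf (A1)}--{\bf (A2)} hold, and let $\delta>0$. From any starting point the random trading process reaches a
$\delta$-equilibrium almost surely, and the expected number of steps is finite.
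\end{theorem}
{\bf Proof.} The set $U=\{x\in D\mid\Delta(x)<s\delta/2\}$ is open in $D$. A full plan at $x$ implies
$\Delta(x)>s\delta/2$, so at each point of $U$ the plan is short. Each trade of a short plan uses the whole capacity of its
pair, which happens whenever $\xi\geq R$. Hence from $U$ the process follows the plan to a $\delta$-equilibrium with
probability at least $(2n^{2})^{-n}$.

By (\ref{eq:2.3}) and Theorem \ref{thm:1}(i) with a smaller tolerance, each $x\in D$ is joined to $U$ by finitely many
voluntary trades. The map $(x,\xi)\mapsto x+\min\{\xi,\gamma_{ij}(x)\}d^{ij}$ is continuous, and positivity of the volume
and of the gap on a closed segment are open conditions. So the same pairs lead into $U$ from all nearby starting points
and for all nearby values of $\xi$. By compactness of $D$, there are numbers $M$ and $\epsilon>0$ such that from any point a
$\delta$-equilibrium is reached within $M$ steps with probability at least $\epsilon$. By the Markov property, the expected
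number of steps is at most $M/\epsilon$. \QED

Next, we consider the non-stationary and non-smooth setting of \cite{Kon16}. Let ${\cal G}$ be a multi-valued price mapping on $D$,
and suppose that only approximations are known.

{\bf (A4)} {\em For each $l=0,1,2,\ldots$, a set $D_{l}$ of form (\ref{eq:1.2}) with the same blocks and a mapping $G^{l}$ satisfy
{\bf (A1)}--{\bf (A2)}. The bounds and right-hand sides defining $D_{l}$ converge to those of the bounded set $D$. If
$y^{l}\in D_{l}$ and $y^{l}\to\bar y$ along a subsequence, then along this subsequence $\{G^{l}(y^{l})\}$ has a limit point in
${\cal G}(\bar y)$.}

Choose $y^{0}\in D_{0}$ and any positive sequence $\delta_{l}\to0$. At stage $l\geq1$, project $y^{l-1}$ onto $D_{l}$ and apply (VBT) or random
trading until a $\delta_{l}$-equilibrium $y^{l}$ for $G^{l}$ on $D_{l}$ is reached.

\begin{theorem}\label{thm:5}
Under {\bf (A4)} each stage is finite (almost surely, for random trading). The sequence $\{y^{l}\}$ has limit points, and for each
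limit point $\bar y$ there is $\bar g\in{\cal G}(\bar y)$ such that $\langle\bar g,x-\bar y\rangle\geq0$ for all $x\in D$.
\end{theorem}
{\bf Proof.} The stages are finite by Theorems \ref{thm:2} and \ref{thm:4}. The rest is the limit argument of \cite{Kon16}. The
sequence $\{y^{l}\}$ is bounded and its limit points lie in $D$. Pass to a subsequence with $y^{l}\to\bar y$ and
$G^{l}(y^{l})\to\bar g\in{\cal G}(\bar y)$. A pair with $\gamma_{ij}(\bar y)>0$ has positive capacity at $y^{l}$ in $D_{l}$ for large $l$.
Hence its gap there is at most $\delta_{l}$, and $\bar g_{i}\leq\bar g_{j}$. It remains to decompose $x-\bar y$ as in Lemma \ref{lm:1}. \QED

As in \cite{Kon16}, the tolerances need not be related to the accuracy of the approximations. Note that \cite{Kon16} also
admits non-convex potentials, which may violate {\bf (A2)}.

Finally, we compare (\ref{eq:1.3}) with two narrower classes of problems. The proof of (i) below uses the usual conditional gradient
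recursion. The proof of (ii) is an implicit version, with a transaction cost, of the decay of the gap function along best response
dynamics; cf.\ \cite{HS09}.

\begin{proposition}\label{pro:5}
Let {\bf (A1)} and {\bf (A3)} hold. From any point a $\delta$-equilibrium can be reached

(i) in $O(n+n^{1/2}\kappa)$ voluntary trades if $G=\nabla f$ with $f$ convex;

(ii) in $O(n\kappa\ln(2\kappa B/\delta))$ voluntary trades if $G$ is monotone.
\end{proposition}
{\bf Proof.} (i) Let $z$ minimize $f$ on $D$, and set $\omega=f(x)-f(z)$. If $\omega>0$, convexity and (\ref{eq:2.2}) give a pair
with $i\in J^{+}(x)$, $j\in J^{-}(x)$, and $g=g_{ij}(x)\geq\omega/R$. The trade of volume $\min\{g/(2L),x_{i}-z_{i},z_{j}-x_{j}\}$
is voluntary. Repeat this step. At most $n$ trades have volume less than $g/(2L)$, and each of the others reduces $\omega$ by at least
$\omega^{2}/(4LR^{2})$. Thus $\omega\leq4LR^{2}/M$ after at most $n+M$ trades. Now carry out whole plans until a short one occurs. Each full
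plan reduces $f$ by at least $s\delta/4$, so there are at most $768\kappa^{2}/M$ of them. It remains to take $M=\lceil n^{1/2}\kappa\rceil$.

(ii) Set $\eta=s/R$ and
$$
\Phi(g,x,y)=\langle g,x-y\rangle-(\delta/4)|x-y|,\qquad V(x)=\max_{y\in D}\Phi(G(x),x,y)\leq BR.
$$
Given $x$, Kakutani's theorem yields a point $y$ that maximizes $\Phi(g^{+},x,\cdot)$ on $D$, where $g^{+}=G(x^{+})$ and
$x^{+}=x+\eta(y-x)$. Each pair in the decomposition of $y-x$ has $g_{ij}(x^{+})\geq\delta/4$, since otherwise dropping its term would
increase $\Phi$. By (\ref{eq:2.4}), at most $n$ voluntary trades lead from $x$ to $x^{+}$. For any $y'\in D$, the triangle inequality gives
$$
\Phi(g^{+},x^{+},y')\leq\Phi(g^{+},x,y')-\eta\Phi(g^{+},x,y)\leq(1-\eta)\Phi(g^{+},x,y).
$$
By monotonicity $\Phi(g^{+},x,y)\leq\Phi(G(x),x,y)$, hence $V(x^{+})\leq(1-\eta)V(x)$. After at most
$1+48\kappa\ln(192\kappa B/\delta)$ such moves we have $V(x)<s\delta/4$. Then the plan at $x$ is short, and Lemma \ref{lm:2} applies. \QED

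For instance, if $m=1$ and $\kappa=n$, a convex potential allows one to finish in $O(n^{3/2})$ trades, whereas under {\bf (A2)}
alone the exact order is $n^{2}$.

\section{Conclusions}

We showed that voluntary bilateral trading does not need a potential. Solvability of the dual VI is enough for an
approximate equilibrium to be attainable from every allocation, and we found the exact worst-case order of the number of trades for
all values of the dimension and accuracy. A deterministic method that sees only the current prices needs polynomially many trades, and
uncoordinated random trading succeeds almost surely. Both apply to non-stationary problems with multi-valued limit prices.

Three questions remain open. We do not know whether the extra factor in Theorem \ref{thm:2} is necessary when no dual solution is given.
We have no polynomial bound for the random process. Our examples in Section \ref{s5} use only {\bf (A2)}, so the exact order within the
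class of monotone mappings may be smaller than (\ref{eq:1.3}).

\end{document}
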